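\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\val}{val}

\title{Dynkin games with Poisson intervention times\\ and asymmetric information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the theorem of Liang and Sun on Dynkin games with Poisson
intervention times to players with arbitrary, different filtrations.
Under an integrability condition, and with no order, regularity or
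adaptedness of the payoffs, the game has a saddle point in randomized
stopping times. Its value and all its saddle points are characterized by
two coupled penalized backward stochastic differential equations. We then
determine when randomization can be avoided. Suppose that the players
share a Poisson clock of rate $\lambda_0$, have private Poisson clocks of
rates $\lambda_1,\lambda_2$ with $\lambda_0+\lambda_i>0$, and may stop only
after time $t_0\ge0$. A value in ordinary stopping times exists for all
integrable payoffs and all information structures if and only if
$\lambda_0=0$. A saddle point in ordinary stopping times exists for all of
them if and only if, in addition, $t_0\min\{\lambda_1,\lambda_2\}\ge\log2$.
\end{abstract}

\noindent\textbf{Key words.} constrained Dynkin game, asymmetric
information, penalized BSDE, optimal stopping strategy, purification.

\smallskip
\noindent\textbf{AMS subject classifications.} 60G40, 91A05, 91A27, 91A55, 60H30.

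\section{Introduction}
In a Dynkin game, the only decision of each of two players is when to
stop. The maximizer picks a time $\tau$, the minimizer picks a time
$\sigma$, and the former receives
\[
L_\tau\one_{\{\tau<\sigma\}}+U_\sigma\one_{\{\sigma<\tau\}}
+M_\tau\one_{\{\sigma=\tau\}}.
\]
The model goes back to Dynkin \cite{Dyn} and Neveu \cite{Nev}. Cvitani\'c
and Karatzas \cite{CK} related it to backward stochastic differential
equations (BSDEs) with reflection. Games without the order $L\le U$ were
solved in randomized stopping times by Yasuda \cite{Yas}, Rosenberg et al
\cite{RSV}, Touzi and Vieille \cite{TV}, and Laraki and Solan \cite{LaS}.

Liang and Sun \cite{LS} considered players who can stop only when a common
Poisson clock rings. Their main theorem \cite[Theorem 2.3]{LS} gives the
value and a saddle point in ordinary, or \emph{pure}, stopping times through
a penalized BSDE. It assumes a Brownian filtration, bounded or
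square-integrable data, and $L=M\le U$. It also assumes that the players
have the same information and observe the payoffs. To our knowledge, this
last assumption has been kept in the later work on the model. It is
restrictive in the illiquid markets that motivate the model: the issuer of
a convertible bond, for instance, usually knows more about the firm than
the holder does. Here we remove all these assumptions, keeping only a
first-moment condition.

Our first result, Theorem \ref{main}, concerns arbitrary filtrations and
general signal processes. The game has a saddle point in randomized
stopping times. In place of one penalized BSDE there are two, one in the
filtration of each player, coupled through the conditional probabilities
that the players have not yet stopped. The system has a solution, and its
solutions describe all the saddle points.

Our second and principal result, Theorem \ref{pure}, says exactly how much
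of the \emph{pure} strategy conclusion of \cite{LS} survives. Let the
signals come from a common clock of rate $\lambda_0$ and from private clocks
of rates $\lambda_1,\lambda_2$, where $\lambda_0+\lambda_i>0$. Let stopping
be forbidden during a protection period $[0,t_0]$, possibly of length zero.
The following table shows what holds for all integrable payoffs and all
information structures.
\begin{center}
\begin{tabular}{l|c|c}
 & pure value & pure saddle point\\ \hline
$\lambda_0>0$ & may fail & may fail\\
$\lambda_0=0$,\quad $t_0\min\{\lambda_1,\lambda_2\}<\log2$ & always & may fail\\
$\lambda_0=0$,\quad $t_0\min\{\lambda_1,\lambda_2\}\ge\log2$ & always & always
\end{tabular}
\end{center}
The constant has a simple origin. A player can use the time of an earlier
private signal as a lottery, but at her first signal she has no lottery.
She can make up for this at later signals provided that the probability
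$e^{-\lambda_it_0}$ of no signal during the protection period is at most
$1/2$. Proposition \ref{laws} makes this precise by describing all
conditional laws of pure strategies. Finally, under full information the
system can be replaced by a single equation (Theorem \ref{sym}), and we
recover the characterization in \cite{LS}.

As for related work, stopping at Poisson times was introduced by Dupuis and
Wang \cite{DW} and linked to penalized BSDEs by Liang \cite{Li}. Games with
two independent clocks were studied by Liang and Sun \cite{LS2}, who need no
order condition, by Lempa and Saarinen \cite{LeS}, and in the nonzero-sum
case by Gapeev \cite{Gap}. Hobson et al \cite{HLW} compared common and
independent clocks in perpetual diffusion games with unordered payoffs. In
these papers both players observe the payoff processes.

Unconstrained games with asymmetric information were studied by Gr\"un
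\cite{Gr}, Gensbittel and Gr\"un \cite{GG}, and De Angelis et al
\cite{DEG,DHP}. It is known that they may have no pure value
\cite{Gr,GG,DMP}. The works closest to Theorem \ref{main} are those of De
Angelis, Merkulov and Palczewski \cite{DMP}, who proved the existence of a
randomized value for arbitrary filtrations, and De Angelis, Palczewski and
Smith \cite{DPS}, who characterized saddle points by martingale conditions.
Both assume c\`adl\`ag payoffs $L,U$ with $L\le M\le U$. We take the use of
Sion's theorem from \cite{TV,DMP}, and the use of one value process for each
player parallels \cite{DPS}. Replacing a lottery by atomless private
information is a classical idea \cite{DWW,MW}, and Lemma \ref{chatter}
adapts the chattering argument of relaxed control theory. We believe that
Proposition \ref{laws} and the classification above are new.

Section 2 sets up the game and states the three theorems, which are proved
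in sections 3, 4 and 5. Section 6 bounds the distance between the
constrained and unconstrained values.

\section{Constrained Dynkin games with asymmetric information}
Let $(\Omega,\cF,\PP)$ be a complete probability space, and let
$\cE\subset\cF$ be a $\sigma$-field containing the null sets. A process is
called \emph{raw} if it is $\mathcal B(\mathbb R_+)\otimes\cE$-measurable.
We write $\int_s^t$ for an integral over $(s,t]$, and $\int$ for an integral
over $(0,\infty)$.

Player 1 maximizes and player 2 minimizes. Player $i$ has
\begin{itemize}
\item a filtration $\mathbb G^i=\{\cG^i_t\}_{t\ge0}$ contained in $\cE$ and
satisfying the usual conditions;
\item a $\mathbb G^i$-adapted counting process $\Pi^i$ (finite, c\`adl\`ag,
with unit jumps and $\Pi_0^i=0$);
\item a private Poisson process $N^i$ of rate $\lambda_i\ge0$, and a private
random variable $\zeta^i$, uniform on $(0,1)$.
\end{itemize}
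We assume that $\cE,N^1,N^2,\zeta^1,\zeta^2$ are independent. Fix
$t_0\ge0$. The \emph{intervention times} of player $i$ are the jump times of
$\Pi^i+N^i$ in $(t_0,\infty)$. Given $\cE$, their expected number up to time
$t$ is
\[
A^i_t=\Pi^i_{t\vee t_0}-\Pi^i_{t_0}+\lambda_i(t-t_0)^+ .
\]
A \emph{pure strategy} of player $i$ is a stopping time of the usual
augmentation of $\cG^i_t\vee\sigma(N^i_s:s\le t)$ which, when finite, is one
of her intervention times. A \emph{randomized strategy} is defined in the
same way, with $\zeta^i$ added to the filtration at time zero.

The horizon $T\in(0,\infty]$ and the terminal payoff $\xi$ are
$\cE$-measurable, the processes $f,L,M,U$ are raw, and $r\ge0$. For
$X=f,L,M,U$ put $\tilde X_t=e^{-rt}X_t\one_{\{t<T\}}$, and let
\[
C_t=\int_0^t\tilde f_s\,ds+e^{-rT}\xi\one_{\{T\le t\}},\qquad
C_\infty=\lim_{t\to\infty}C_t .
\]
When player 1 uses $\tau$ and player 2 uses $\sigma$, the payoff is
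\begin{equation}\label{R}
R(\sigma,\tau)=C_{\sigma\wedge\tau}+\tilde L_\tau\one_{\{\tau<\sigma\}}
+\tilde U_\sigma\one_{\{\sigma<\tau\}}
+\tilde M_\tau\one_{\{\sigma=\tau<\infty\}} .
\end{equation}
The upper and lower values over randomized strategies are
\[
\overline v=\inf_\sigma\sup_\tau\E[R(\sigma,\tau)],\qquad
\underline v=\sup_\tau\inf_\sigma\E[R(\sigma,\tau)].
\]
Those over pure strategies are denoted by $\overline v_p$ and
$\underline v_p$. The game has a \emph{value} $v$ if
$\overline v=\underline v=v$, and a \emph{pure value} if
$\overline v_p=\underline v_p$. A pair $(\sigma^*,\tau^*)$ in either class is
a \emph{saddle point} if
$\E[R(\sigma^*,\tau)]\le\E[R(\sigma^*,\tau^*)]\le\E[R(\sigma,\tau^*)]$ for
all $\sigma,\tau$ in that class.

\begin{assumption}\label{ass}
$\displaystyle
\E\Big[\int|dC|+\int|\tilde L|\,dA^1+\int|\tilde U|\,dA^2
+\sum_{t>0}|\tilde M_t|\,\Delta A^1_t\,\Delta A^2_t\Big]<\infty .$
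\end{assumption}

Some condition at infinity is to be expected, since an undiscounted stopping
game with incomplete information need not have a value \cite{Gur}.

The \emph{Poisson model} is the following special case. The payoff data and
two filtrations $\mathbb F^1,\mathbb F^2$, satisfying the usual conditions,
are carried by a $\sigma$-field $\cF^0$. The common clock $N^0$ is a Poisson
process of rate $\lambda_0\ge0$ independent of $\cF^0$. We take
$\cE=\cF^0\vee\sigma(N^0)$ and $\Pi^1=\Pi^2=N^0$, and $\mathbb G^i$ is the
usual augmentation of the filtration generated by $\mathbb F^i$ and $N^0$.
We require $\lambda_0+\lambda_i>0$ for $i=1,2$, so that both players can
stop. In this model, Assumption \ref{ass} follows from
\begin{equation}\label{int}
\E\Big[\int|dC|+\int\big(|\tilde L_t|+|\tilde M_t|+|\tilde U_t|\big)dt\Big]<\infty .
\end{equation}
The game of \cite{LS} has $\lambda_1=\lambda_2=t_0=0$, $M=L$ and a Brownian
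filtration $\mathbb F^1=\mathbb F^2$. Its assumptions imply (\ref{int}).

\subsection{Main results}
A \emph{control} of player $i$ is a $\mathbb G^i$-optional process with
values in $[0,1]$. It is the probability of stopping when an intervention
time arrives. We write $a$ and $b$ for controls of players 1 and 2. Split
$\zeta^1$ into independent uniform variables $\zeta_1,\zeta_2,\dots$, list
the intervention times of player 1 as $\vartheta_1<\vartheta_2<\cdots$, and
set
\[
\tau^a=\inf\{\vartheta_n:\zeta_n<a_{\vartheta_n}\},\qquad\inf\emptyset=\infty .
\]
Define $\sigma^b$ likewise. A control with values in $\{0,1\}$ gives a pure
strategy. The \emph{survival processes} of $a$ and $b$ solve
\begin{equation}\label{fwd}
S^1_t=1-\int_0^ta_sS^1_{s-}\,dA^1_s,\qquad
S^2_t=1-\int_0^tb_sS^2_{s-}\,dA^2_s .
\end{equation}
Each player faces an obstacle $h^i$ and a cumulative payoff $\Gamma^i$ that
depend on the survival process of the other:
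\begin{align*}
h^1&=\tilde LS^2+(\tilde U-\tilde M)\Delta S^2,&
d\Gamma^1&=S^2_-\,dC-\tilde U\,dS^2,\\
h^2&=\tilde US^1+(\tilde L-\tilde M)\Delta S^1,&
d\Gamma^2&=S^1_-\,dC-\tilde L\,dS^1 .
\end{align*}
Assumption \ref{ass} gives $\E[\int|h^i|\,dA^i+\int|d\Gamma^i|]<\infty$. Let
$\hat h^i$ be the conditional expectation of $h^i$ given the
$\mathbb G^i$-optional $\sigma$-field, under the $\sigma$-finite measure
$dA^i\,d\PP$. For example, if $\Pi^1=0$ then
$\hat h^1_t=\E[\tilde L_tS^2_t\,|\,\cG^1_t]$. Consider the penalized BSDEs
\begin{equation}\label{bsde}
\begin{aligned}
Y^1_t&=\E\Big[\int_t^\infty d\Gamma^1_s
 +\int_t^\infty(\hat h^1_s-Y^1_s)^+dA^1_s\,\Big|\,\cG^1_t\Big],\\
Y^2_t&=\E\Big[\int_t^\infty d\Gamma^2_s
 -\int_t^\infty(Y^2_s-\hat h^2_s)^+dA^2_s\,\Big|\,\cG^2_t\Big],
\end{aligned}
\end{equation}
together with the conditions
\begin{equation}\label{sw}
\begin{aligned}
\one_{\{Y^1<\hat h^1\}}&\le a\le\one_{\{Y^1\le\hat h^1\}},&&dA^1d\PP\text{-a.e.},\\
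\one_{\{Y^2>\hat h^2\}}&\le b\le\one_{\{Y^2\ge\hat h^2\}},&&dA^2d\PP\text{-a.e.}
\end{aligned}
\end{equation}
Throughout, a solution of a BSDE is c\`adl\`ag and adapted, and the integral
of the absolute value of its driver has finite expectation. We use
conditional expectations because no martingale representation is assumed.

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds.

(i) The system (\ref{fwd})--(\ref{sw}) has a solution
$(a,b,S^1,S^2,Y^1,Y^2)$. For every solution, $(\sigma^b,\tau^a)$ is a saddle
point in randomized strategies, and
\[
v=\overline v=\underline v=\E[Y^1_0]=\E[Y^2_0].
\]

(ii) A pair $(\sigma,\tau)$ of randomized strategies is a saddle point if and
only if there is a solution with $\PP(\tau>t\,|\,\cE)=S^1_t$ and
$\PP(\sigma>t\,|\,\cE)=S^2_t$ for all $t\ge0$.
\end{theorem}

Each equation in (\ref{bsde}) has a unique solution once the opponent's
control is fixed. The whole system may have several, as saddle points need
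not be unique.

\begin{theorem}\label{pure}
Fix $r,t_0,\lambda_0,\lambda_1,\lambda_2\ge0$ with $\lambda_0+\lambda_i>0$
for $i=1,2$. Consider all games in the Poisson model that have these
parameters and satisfy Assumption \ref{ass}.

(i) All of them have a pure value if and only if $\lambda_0=0$. In that case
the pure value is $v$. Moreover, for each $\varepsilon>0$, player $i$ can
guarantee $v$ up to $\varepsilon$ by stopping at her first intervention time
in a suitable $\mathbb F^i$-optional set.

(ii) All of them have a pure saddle point if and only if
\[
\lambda_0=0\qquad\text{and}\qquad t_0\min\{\lambda_1,\lambda_2\}\ge\log2 .
\]
In that case the survival processes of every solution of
(\ref{fwd})--(\ref{sw}) are those of a pure saddle point.

Both conditions remain necessary if we consider only games with a bounded
horizon, bounded payoffs, $L=M\le U$, and each $\mathbb F^i$ generated at
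time zero by a random variable with finitely many values.
\end{theorem}

For the case of full information, define
\[
\varphi_t(p,q;y)=pq\tilde M_t+p(1-q)\tilde L_t+(1-p)q\tilde U_t+(1-p)(1-q)y,
\qquad p,q\in[0,1].
\]
Let $\val_t(y)=\max_p\min_q\varphi_t(p,q;y)$ be the value of this
$2\times2$ game, as in the discrete-time theory \cite{Yas,RSV}, and put
\[
g_t(y)=\lambda_1(\tilde L_t-y)^+-\lambda_2(y-\tilde U_t)^+
+\lambda_0(\val_t(y)-y).
\]

\begin{theorem}\label{sym}
In the Poisson model, suppose that (\ref{int}) holds and that
$\mathbb F^1=\mathbb F^2=\mathbb F$. Suppose also that $T$ is an
$\mathbb F$-stopping time, $\xi$ is $\cF_T$-measurable, and $f,L,M,U$ are
$\mathbb F$-progressive. Then
\begin{equation}\label{Q}
Q_t=\E\Big[C_\infty-C_t+\int_t^\infty\one_{\{t_0<s<T\}}\,g_s(Q_s)\,ds
\,\Big|\,\cF_t\Big]
\end{equation}
has a unique solution, and $v=\E[Q_0]$. The following rules form a saddle
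point. At her private intervention times, player 1 stops if $Q\le\tilde L$,
and at hers, player 2 stops if $Q\ge\tilde U$. At common intervention times
they play optimally in the game $\varphi_t(\cdot,\cdot\,;Q_t)$. The saddle
point can be chosen pure if $\lambda_0=0$ or $L\wedge U\le M\le L\vee U$.
\end{theorem}

The last condition is familiar from unconstrained games; see \cite{Guo}. If
$L\le M\le U$, the proof shows that the threshold rules also apply at common
times, and that
\[
g_t(y)=(\lambda_0+\lambda_1)(\tilde L_t-y)^+
-(\lambda_0+\lambda_2)(y-\tilde U_t)^+ .
\]
In the setting of \cite{LS}, equation (\ref{Q}) is thus their penalized BSDE
for $V_t=e^{rt}Q_t$, $t<T$, and we recover their value and strategies.

\subsection{Examples}
The following games, with integrable payoffs, lie outside \cite{LS,LS2,HLW}.

(i) \emph{Hidden parameters and insiders.} Let the payoffs be path
functionals of a price process observed by both players. One player may also
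know its drift, as in \cite{DEG}, or something about its future, as in
\cite{DHP}. If their only signals are private and neither can stop before
the median time of her first signal, there is a pure saddle point. This
follows from Theorem \ref{pure}(ii), with $t_0$ at least the larger of the
two medians.

(ii) \emph{Dependent signals.} In Theorem \ref{main}, the processes $\Pi^1$
and $\Pi^2$ may depend on the payoffs and on each other, and need not be
visible to the opponent. This includes the interacting intensities proposed
in \cite[section 6]{LS2}. It also includes players who see the state only at
their own signal times.

\section{Proof of Theorem \ref{main}}
We first reduce strategies to controls. For controls $a,b$, set
\begin{equation}\label{J}
J(a,b)=\E\Big[\int S^1_-S^2_-\,dC-\int\tilde LS^2\,dS^1
-\int\tilde US^1\,dS^2+\sum_{t>0}\tilde M_t\,\Delta S^1_t\,\Delta S^2_t\Big].
\end{equation}
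Writing $S^1=S^1_-+\Delta S^1$ in the third term, or $S^2=S^2_-+\Delta S^2$
in the second, we obtain
\begin{equation}\label{J2}
J(a,b)=\E\int S^1_-\big(a\hat h^1dA^1+d\Gamma^1\big)
=\E\int S^2_-\big(b\hat h^2dA^2+d\Gamma^2\big).
\end{equation}
We say that $\tau$ \emph{realizes} the control $a$ if
$\PP(\tau>t\,|\,\cE)=S^1_t$ for all $t$, and similarly for player 2.

\begin{lemma}\label{red}
Every randomized strategy realizes a control, and $\tau^a,\sigma^b$ realize
$a,b$. Under Assumption \ref{ass}, if $\tau$ and $\sigma$ realize $a$ and
$b$, then $\E[R(\sigma,\tau)]=J(a,b)$.
\end{lemma}
\begin{proof}
We drop the player's index. Let $S_t=\PP(\tau>t\,|\,\cE)$, computed from a
regular conditional law. For $s>t$ we have
$\{\tau>t\}\in\cG_s\vee\sigma(N,\zeta)$. Since $(N,\zeta)$ is independent of
$\cE$, the variable $S_t$ is $\cG_s$-measurable. By right-continuity, $S$ is
$\mathbb G$-adapted.

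The filtration $\cE\vee\sigma(\zeta)\vee\sigma(N_s:s\le t)$ is
right-continuous \cite[Appendix A2]{Bre}. In it, $\tau$ is a stopping time,
$N_t-\lambda t$ is a martingale, and every raw process is predictable.
Hence, for raw $\phi\ge0$,
\[
\E\int\phi\,(-dS)=\E[\phi_\tau;\tau<\infty]
\le\E\int_{t_0}^\infty\phi_t\one_{\{\tau\ge t\}}\,d(\Pi+N)_t
=\E\int\phi S_-\,dA .
\]
On the optional $\sigma$-field, $-dS\,d\PP$ therefore has a density
$a\in[0,1]$ with respect to $S_-\,dA\,d\PP$. The adapted increasing
processes $1-S$ and $\int_0^\cdot aS_-\,dA$ generate the same measure on that
$\sigma$-field, so they are indistinguishable. Thus $\tau$ realizes $a$.

Next, $\PP(\tau^a>t\,|\,\cE,N)=\prod_{\vartheta_n\le t}(1-a_{\vartheta_n})$.
Averaging over $N$ gives, for $t\ge t_0$,
\[
\PP(\tau^a>t\,|\,\cE)=\exp\Big(-\lambda\int_{t_0}^ta_s\,ds\Big)
\prod_{t_0<s\le t}(1-a_s\Delta\Pi_s),
\]
which is the solution of (\ref{fwd}). Finally, $\sigma$ and $\tau$ are
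conditionally independent given $\cE$. Conditioning (\ref{R}) on $\cE$ gives
(\ref{J}), and each term is integrable by Assumption \ref{ass}.
\end{proof}

We turn to the BSDEs. Fix a filtration $\mathbb G$ satisfying the usual
conditions. For a raw c\`adl\`ag process $K$ of integrable variation, let
$\cY[K]$ be the optional projection of $K_\infty-K_\cdot$. It is the
c\`adl\`ag version of $\E[K_\infty-K_t\,|\,\cG_t]$. Let $X$ be adapted and
c\`adl\`ag, with $|X_0|+\int|dX|$ bounded, and let $Y=\cY[K]$. The projection
theorem \cite[VI.57]{DM} and Fubini's theorem give
\[
\E\int Y\,dX=\E\int(K_\infty-K_t)\,dX_t=\E\int(X_--X_0)\,dK,
\]
that is,
\begin{equation}\label{ibp}
\E\Big[X_0Y_0+\int Y\,dX\Big]=\E\int X_-\,dK .
\end{equation}
The next lemma is a variant of the known theory of monotone BSDEs with
integrable data \cite{BDHPS,KR}. We prove it because our integrator has
jumps and may have infinite mass.

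\begin{lemma}\label{wp}
Let $A$ be adapted, c\`adl\`ag and nondecreasing, with $A_0=0$ and
$\Delta A\le1$. Let $\Gamma$ be a raw c\`adl\`ag process of integrable
variation. Let $F_t(y)$ be optional, nonincreasing and $1$-Lipschitz in $y$,
with $\E\int|F(0)|\,dA<\infty$. Then there is a unique $Y$ such that
$\E\int|F(Y)|\,dA<\infty$ and $Y=\cY[\Gamma+\int_0^\cdot F(Y)\,dA]$.
\end{lemma}
\begin{proof}
Let $\rho_n=\inf\{t:A_t\ge n\}$, so that $\rho_n\uparrow\infty$ and
$A_{\rho_n}\le n+1$.

\emph{Step 1.} Let $D$ be raw of integrable variation, and let $c$ be
optional with values in $[0,1]$. Suppose that $\E\int c|Z|\,dA<\infty$ and
$Z=\cY[D-\int_0^\cdot cZ\,dA]$. We claim that
\begin{equation}\label{est}
\E\int c|Z|\,dA\le\E\int|dD| .
\end{equation}
Let $X_0=0$ and
$dX=c\,(\operatorname{sgn}(Z)\one_{(0,\rho_n]}-X_-)\,dA$. Since
$c\Delta A\le1$, we have $|X|\le1$. The variation of $X$ is at most $2(n+1)$
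up to $\rho_n$. After $\rho_n$ it is at most $1$, because $X$ then moves
monotonically towards zero. Apply (\ref{ibp}). The term $\E\int cX_-Z\,dA$
appears on both sides and cancels, leaving
$\E\int_0^{\rho_n}c|Z|\,dA=\E\int X_-\,dD$. Letting $n\to\infty$ proves
(\ref{est}).

\emph{Step 2.} If $Y,Y'$ are solutions and $Z=Y-Y'$, then $F(Y)-F(Y')=-cZ$
for some optional $c\in[0,1]$. By (\ref{est}) with $D=0$, we have $cZ=0$
$dA\,d\PP$-a.e. Hence $Z=\cY[0]=0$.

\emph{Step 3.} Let $\Gamma^n=\Gamma_{\cdot\wedge\rho_n}$. Consider the Banach
space of optional processes $k$ that vanish after $\rho_n$, with norm
$\|k\|=\E\int e^{2A_-}|k|\,dA$. The map
\[
\Phi(k)=\one_{(0,\rho_n]}\,F\Big(\cY\Big[\Gamma^n+\int_0^\cdot k\,dA\Big]\Big)
\]
sends this space into itself. Since
$\int_{(0,s)}e^{2A_{t-}}dA_t\le\frac12e^{2A_{s-}}$,
\[
\|\Phi(k)-\Phi(k')\|
\le\E\int e^{2A_{t-}}\int_t^\infty|k_s-k'_s|\,dA_s\,dA_t
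\le\tfrac12\|k-k'\| .
\]
Let $k^n$ be the fixed point and $Y^n=\cY[\Gamma^n+\int_0^\cdot k^n dA]$. As
$Y^n=0$ from $\rho_n$ on, we have $k^n=F(Y^n)-F(0)\one_{(\rho_n,\infty)}$.
For $m>n$, apply (\ref{est}) to $Z=Y^m-Y^n$ and
$dD=\one_{(\rho_n,\rho_m]}(d\Gamma+F(0)\,dA)$. This gives
\[
\E\int|k^m-k^n|\,dA\le\E\int_{\rho_n}^\infty\big(|d\Gamma|+2|F(0)|\,dA\big)
\longrightarrow0 .
\]
So $k^n\to k$ in $L^1(dA\,d\PP)$. Put $Y=\cY[\Gamma+\int_0^\cdot k\,dA]$. By
Doob's maximal inequality, $\sup_t|Y^n_t-Y_t|\to0$ in probability. Passing
to a subsequence, we find $k=F(Y)$ $dA\,d\PP$-a.e.
\end{proof}

\begin{lemma}\label{br}
Suppose that Assumption \ref{ass} holds. For a fixed control $b$, the first
equation in (\ref{bsde}) has a unique solution, and
$\max_aJ(a,b)=\E[Y^1_0]$. A control $a$ attains the maximum if and only if
the first line of (\ref{sw}) holds a.e.\ on $\{S^1_->0\}$. The analogous
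statement holds for player 2.
\end{lemma}
\begin{proof}
Use Lemma \ref{wp} with $F(y)=(\hat h^1-y)^+$. Then (\ref{ibp}) with $X=S^1$
and (\ref{J2}) give
\[
\E[Y^1_0]-J(a,b)=\E\int S^1_-\big[(\hat h^1-Y^1)^+-a(\hat h^1-Y^1)\big]dA^1 .
\]
The bracket is nonnegative, and it vanishes exactly when $a$ satisfies the
inequalities in (\ref{sw}). For player 2, take $F(y)=-(y-\hat h^2)^+$.
\end{proof}

In particular, $a=\one_{\{Y^1<\hat h^1\}}$ is a best reply. So every
strategy has a pure best reply, and
\begin{equation}\label{order}
\underline v_p\le\underline v\le\overline v\le\overline v_p .
\end{equation}
For the same reason, a pure saddle point is also a saddle point among
randomized strategies.

\begin{proof}[Proof of Theorem \ref{main}]
The measure $\mu^i=e^{-A^i}dA^i\,d\PP$ on the $\mathbb G^i$-optional
$\sigma$-field is finite. Let
\[
\mathcal U^i=\Big\{u\in L^2(\mu^i):\
0\le u_t\le1-\int_{(0,t)}u\,dA^i\quad\mu^i\text{-a.e.}\Big\}.
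\]
A control $a$ gives $u=aS^1_-\in\mathcal U^1$, with
$S^1=1-\int_0^\cdot u\,dA^1$. Every $u\in\mathcal U^1$ arises in this way:
define $S^1$ by the last formula, and take $a=u/S^1_-$ where $S^1_->0$ and
$a=0$ elsewhere. The same holds for player 2. By (\ref{J}), $J$ is then a
function on $\mathcal U^1\times\mathcal U^2$ which is affine in each
variable.

Let $u^n\in\mathcal U^i$ converge to $u$ in $L^2(\mu^i)$. Along a
subsequence, almost surely $u^n\to u$ $dA^i$-a.e. Since $0\le u^n\le1$, the
survival processes and their left limits then converge at every finite time.
Hence $u\in\mathcal U^i$. By dominated convergence and Assumption \ref{ass},
$J$ converges too when its other argument is fixed. Thus $\mathcal U^i$ is
convex, bounded and closed, hence weakly compact, and $J$ is norm continuous
in each variable. In each variable the sets $\{J\le x\}$ and $\{J\ge x\}$
are convex and closed, hence weakly closed.

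Sion's theorem \cite{Sion} gives a saddle point for every function on a
product of compact convex sets that is concave and upper semicontinuous in
the first variable, and convex and lower semicontinuous in the second. So
$J$ has a saddle point.

Let $(a,b)$ be any saddle point of $J$, and solve (\ref{bsde}). By Lemma
\ref{br}, the two lines of (\ref{sw}) hold on $\{S^1_->0\}$ and
$\{S^2_->0\}$ respectively. Redefine the controls outside these sets so that
(\ref{sw}) holds there too. This changes neither $S^i$ nor $Y^i$, so we
obtain a solution of the system. Conversely, for any solution, Lemma
\ref{br} shows that $a$ and $b$ are best replies to each other and that
$J(a,b)=\E[Y^1_0]=\E[Y^2_0]$. Lemma \ref{red} turns these statements into
(i) and (ii).
\end{proof}

\section{Proof of Theorem \ref{pure}}
\subsection{Private signals: sufficiency}
We first determine which controls a player with only private signals can
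realize without a lottery. We drop her index, write $T_1<T_2<\cdots$ for the
jump times of $N$, and put $\nu_t=\PP(T_1>t)=e^{-\lambda t}$.

\begin{proposition}\label{laws}
Let $\Pi=0$ and $\lambda>0$. Let $a$ be a control with survival process $S$,
and let $u_t=a_tS_t\one_{\{t>t_0\}}$. Then $a$ is realized by a pure strategy
if and only if
\begin{equation}\label{gap}
u_t\in[0,S_t-\nu_t]\cup[\nu_t,S_t],\qquad dt\,d\PP\text{-a.e.}
\end{equation}
If $\lambda t_0\ge\log2$, every control is realized by a pure strategy.
\end{proposition}
\begin{proof}
Note that $dS=-\lambda u\,dt$ and $S\ge\nu$.

\emph{Step 1: necessity.} Let $\tau$ be a pure strategy realizing $a$. In
the filtration $\cE\vee\sigma(N_s:s\le t)$, the $\sigma$-field at $T_1$ is
$\cE\vee\sigma(T_1)$ \cite[Appendix A2]{Bre}. So there is a raw process $c$
with values in $\{0,1\}$ such that $\one_{\{\tau=T_1\}}=c_{T_1}$. For raw
$\phi\ge0$,
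\[
\E[\phi_\tau;\tau=T_1]=\lambda\E\int\phi c\nu\,dt .
\]
Since $\tau\ge T_1$, we have $\PP(T_1<t\le\tau\,|\,\cE)=S_t-\nu_t$. Therefore
\[
0\le\E[\phi_\tau;T_1<\tau<\infty]\le\E\int\phi_t\one_{\{T_1<t\le\tau\}}\,dN_t
=\lambda\E\int\phi\,(S-\nu)\,dt .
\]
The two expectations of $\phi_\tau$ add up to $\lambda\E\int\phi u\,dt$.
Hence $0\le u-c\nu\le S-\nu$ a.e., which implies (\ref{gap}).

\emph{Step 2: a strategy with no lottery at $T_1$.} Assume (\ref{gap}) and
let $c=\one_{\{u\ge\nu\}}$. Then $0\le u-c\nu\le S-\nu$ a.e. So there is an
optional $p\in[0,1]$, vanishing on $[0,t_0]$ as $c$ does, such that
\begin{equation}\label{split}
u=c\nu+p(S-\nu),\qquad dt\,d\PP\text{-a.e.}
\end{equation}
Let $\tau(\zeta)=T_1$ if $c_{T_1}=1$. Otherwise let $\tau(\zeta)$ be the
first $T_n$ with $n\ge2$ and $\zeta_n<p_{T_n}$. Given $\cE$, the pairs
$(T_n,\zeta_n)$ form a marked Poisson process. By the compensation formula,
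$S'_t=\PP(\tau(\zeta)>t\,|\,\cE)$ satisfies
\[
S'_t=1-\lambda\int_0^t\big(c_s\nu_s+p_s(S'_s-\nu_s)\big)ds .
\]
By (\ref{split}), $S$ solves the same linear equation. Hence $S'=S$.

\emph{Step 3: removing the lottery.} Put
\[
Z=\int_0^{T_1}(1-c_s)\,ds\Big/\int_0^{T_2}(1-c_s)\,ds,
\]
with $0/0=1/2$. Given $\cE$ and $(T_n)_{n\ge2}$, the time $T_1$ is uniform on
$(0,T_2)$. If we also condition on $\{c_{T_1}=0\}$, it is uniform on
$\{s<T_2:c_s=0\}$, and $Z$ is its continuous distribution function evaluated
at $T_1$. So under this conditioning $Z$ is uniform on $(0,1)$, just as
$\zeta$ is.

On $\{c_{T_1}=0\}$, the time $\tau(\zeta)$ is determined by $\zeta$,
$(T_n)_{n\ge2}$ and $\cE$. On $\{c_{T_1}=1\}$ it does not involve $\zeta$.
Thus $\tau(Z)$ and $\tau(\zeta)$ have the same law given $\cE$. Since $c$ is
optional, the player knows $Z$ at time $T_2$, and she does not need it
earlier. Hence $\tau(Z)$ is a pure strategy realizing $a$.

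\emph{Step 4.} If $\lambda t_0\ge\log2$, then
$S_t\ge e^{-\lambda(t-t_0)}\ge2\nu_t$ for $t>t_0$. The two intervals in
(\ref{gap}) then cover $[0,S_t]$. For $t\le t_0$ we have $u_t=0$.
\end{proof}

Without a protection period we still have an approximation that is uniform
over the opponent's strategies.

\begin{lemma}\label{chatter}
Suppose that Assumption \ref{ass} holds, $\Pi^1=0$ and $\lambda_1>0$. For
every control $a$ there are controls $a^\delta$ with values in $\{0,1\}$
such that $\sup_b|J(a^\delta,b)-J(a,b)|\to0$ as $\delta\downarrow0$. The
analogous statement holds for player 2.
\end{lemma}
\begin{proof}
Let $t_j=t_0+j\delta$. For $j\ge1$, set $a^\delta=1$ on the initial
subinterval of $(t_j,t_{j+1}]$ of length $\int_{t_{j-1}}^{t_j}a_s\,ds$. Set
$a^\delta=0$ elsewhere. This is a control, and
$|\int_{t_0}^t(a-a^\delta)\,ds|\le2\delta$. The continuous survival
processes $S^1$ and $S^\delta$ therefore differ by at most
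$2\lambda_1\delta$. By (\ref{J}),
\[
J(a,b)=\E\Big[\int S^1\,d\Gamma^1-\int\tilde LS^2\,dS^1\Big].
\]
When $a$ is replaced by $a^\delta$, the first term changes by at most
$2\lambda_1\delta\,\E[\int|dC|+\int|\tilde U|\,dA^2]$.

For the second term, fix $\varepsilon>0$. Choose a finite sum
$L'=\sum_l\eta_l\one_{I_l}$, with bounded $\cE$-measurable $\eta_l$ and
bounded intervals $I_l$, such that
$\E\int_{t_0}^\infty|\tilde L-L'|\,dt\le\varepsilon$. Since $S^2$ is monotone
with values in $[0,1]$, integration by parts gives
$|\int_{I_l}S^2\,d(S^\delta-S^1)|\le6\lambda_1\delta$. Both survival
processes are $\lambda_1$-Lipschitz, so the second term changes by at most
$2\lambda_1\varepsilon+6\lambda_1\delta\sum_l\E|\eta_l|$. These bounds do not
depend on $b$. Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$.
\end{proof}

Now let $\lambda_0=0$, and take a solution of (\ref{fwd})--(\ref{sw}). By
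Lemma \ref{chatter}, the pure strategies $\tau^{a^\delta}$ and
$\sigma^{b^\delta}$ guarantee $v$ up to an error that tends to zero. With
(\ref{order}), this gives $\underline v_p=\overline v_p=v$. If also
$\lambda_it_0\ge\log2$ for $i=1,2$, then $a$ and $b$ are realized by pure
strategies, by Proposition \ref{laws}. These form a saddle point by Theorem
\ref{main}(ii). This proves the positive assertions of Theorem \ref{pure}.

In the two counterexamples below we take $r=0$. For $r>0$, multiply
$f_t,L_t,M_t,U_t$ by $e^{r(t\wedge T)}$ and $\xi$ by $e^{rT}$. In both,
$\eta\in\{0,1\}$ and $\chi\in\{-1,1\}$ are independent fair coins. We write
$G(\tau)=\inf_\sigma\E[R(\sigma,\tau)]$ for the amount that $\tau$
guarantees.

\subsection{Private signals: necessity of the threshold}
Let $\lambda_0=0$ and $\lambda_1t_0<\log2$. Player 1 knows $\eta$ and player
2 knows $\chi$. Put $T=t_0+1$, $\bar x_t=e^{-\lambda_1(t-t_0)/2}$, and
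\[
f_t=\chi\big(\eta-(1-\eta)\bar x_t\big)\one_{\{t>t_0\}},\qquad
L=M=\eta-1,\qquad U=\xi=0 .
\]
The survival process of player 1 is a deterministic function $x$ on
$\{\eta=1\}$ and a deterministic function $z$ on $\{\eta=0\}$. That of player
2 is a deterministic function $y^\pm$ on $\{\chi=\pm1\}$. We have
\[
\E[R(\sigma,\tau)]=\frac14\int_{t_0}^T(x_t-\bar x_tz_t)(y^+_t-y^-_t)\,dt
-\PP(\eta=0,\ \tau<\sigma\wedge T).
\]
The control $a=\eta/2$ gives $x=\bar x$ and $z=1$, so the expected payoff is
$0$ against every $\sigma$. The strategy $\sigma=\infty$ gives
$-(1-z_T)/2\le0$. Hence $v=0$.

Suppose that $G(\tau)=0$. Then $z=1$ on $[0,T]$, and
$\int_{t_0}^T(x-\bar x)(y^+-y^-)\,dt\ge0$ for all admissible $y^\pm$.
Exchanging $y^+$ and $y^-$ shows that this integral vanishes. With $y^+=1$
and $y^-_t=e^{-\lambda_2(t-s)^+}$ we get
\[
\int_s^T(x_t-\bar x_t)\big(1-e^{-\lambda_2(t-s)}\big)dt=0,\qquad s\in[t_0,T].
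\]
Differentiating in $s$ gives
$\int_s^T(x_t-\bar x_t)e^{-\lambda_2t}\,dt=0$, so $x=\bar x$ on $[t_0,T]$.

Thus, on $\{\eta=1\}$, every optimal strategy has $S=\bar x$ and
$u=\bar x/2$ a.e.\ on $(t_0,T)$. Since $\lambda_1t_0<\log2$, we have
$\bar x_t<2e^{-\lambda_1t}$ for $t$ close to $t_0$. For such $t$ we get
$S_t-\nu_t<u_t<\nu_t$, contrary to (\ref{gap}). Player 1 has no pure optimal
strategy, and so there is no pure saddle point.

If $\lambda_2t_0<\log2$, exchange the players and change the sign of the
payoff. Ties have probability zero, so we may again take $M=L$.

\subsection{Common signals: no pure value}
Let $\lambda_0>0$, with $\lambda_1,\lambda_2,t_0$ arbitrary. With probability
$\kappa=e^{-\lambda_1(t_0+1)}$, player 1 receives no private signal up to
$t_0+1$. A pure strategy cannot divide this probability. We construct a game
in which she needs to stop in portions smaller than $\kappa$.

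Fix an integer $k>1/\kappa$. Divide $(t_0,t_0+1]$ into consecutive left-open
intervals $I_1,I_1',\dots,I_k,I_k'$ of length $\ell=1/(2k)$. Let $\iota$ be
uniform on $\{1,\dots,k\}$ and independent of $(\eta,\chi)$. Player 1 knows
$\eta$, and player 2 knows $(\chi,\iota)$. Let $T$ be the right endpoint of
$I'_\iota$, let $\bar x_j=1-j/k$ and $f=0$, and set
\[
\xi=4^{-\iota}\chi\big(\eta-(1-\eta)\bar x_\iota\big),\qquad
L_t=M_t=\eta\one_{I_1\cup\dots\cup I_k}(t)-1,\qquad
U_t=1-\one_{I'_\iota}(t).
\]

\emph{Step 1: the best reply of player 2.} The payoff lies in $[-1,1]$.
Replacing $\tau$ by $\infty$ on $\{L_\tau=-1\}$ never decreases it.
Replacing $\sigma$ by $\infty$ on $\{U_\sigma=1\}$ never increases it. Both
changes preserve admissibility and purity. So we may assume that player 1
stops only if $\eta=1$ and only in $\bigcup_jI_j$, and that player 2 stops
only in $I'_\iota$. Then $R=\xi\one_{\{\sigma\wedge\tau\ge T\}}$.

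Let $x_0=1$, and let $x_j$ be the value of $S^1$ at the end of $I_j$ on
$\{\eta=1\}$. It is a function of the path of $N^0$ up to that time. Let
$y_j^\pm$ be the value of $S^2_{T-}$ on $\{\iota=j,\chi=\pm1\}$, also a
function of $N^0$. Then
\[
\E[R(\sigma,\tau)]=\frac1{4k}\sum_{j=1}^k4^{-j}\,
\E\big[(x_j-\bar x_j)(y_j^+-y_j^-)\big].
\]
Given $N^0$ up to the end of $I_j$, the conditional mean of $y^\pm_j$ lies in
$[e^{-(\lambda_0+\lambda_2)\ell},1]$. Player 2 knows $x_j$ at that time. She
attains the lower endpoint by stopping at her first signal in $I'_j$, and
the upper one by not stopping. Therefore
\begin{equation}\label{G}
G(\tau)=-\gamma\sum_{j=1}^k4^{-j}\,\E|x_j-\bar x_j|,\qquad
\gamma=\frac{1-e^{-(\lambda_0+\lambda_2)\ell}}{4k}>0 .
\end{equation}

\emph{Step 2: comparison with a randomized strategy.} Let
$m_j=e^{-\lambda_1\ell}$ if $N^0$ has no jump in $I_j$, and $m_j=0$
otherwise. Every strategy satisfies $x_j\ge m_jx_{j-1}$. Define $\tau^*$ by
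the following control on $\{\eta=1\}$. In $I_j$, while $S^1_->\bar x_j$, take
$a=1-\bar x_j/S^1_-$ at jumps of $N^0$ and $a=1$ at other times. In all other
cases take $a=0$. This gives
\[
x^*_j=\max\{\bar x_j,\ m_jx^*_{j-1}\}.
\]
Let $d_j=|x_j-x_j^*|$, so that $d_0=0$. We claim that
\begin{equation}\label{dj}
|x_j-\bar x_j|\ge|x^*_j-\bar x_j|+d_j-2d_{j-1}.
\end{equation}
If $x_j\ge x^*_j$ or $x^*_j=\bar x_j$, the left side equals
$|x^*_j-\bar x_j|+d_j$. Otherwise
$d_j\le m_j(x^*_{j-1}-x_{j-1})\le d_{j-1}$, and (\ref{dj}) follows from the
triangle inequality. Sum (\ref{dj}) with weights $4^{-j}$ and use (\ref{G})
to get
\begin{equation}\label{loss}
G(\tau)\le G(\tau^*)-\frac\gamma2\sum_{j=1}^k4^{-j}\,\E[d_j]
\le v-\frac\gamma2\,4^{-k}\,\E\big[\max_jd_j\big].
\end{equation}

\emph{Step 3: pure strategies.} Let $\tau$ be pure. The $k+1$ events
$\{\tau\in I_j\}$, $1\le j\le k$, and $\{\tau>t_0+1\}$ partition $\Omega$ and
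belong to $\cE\vee\sigma(N^1_s:s\le t_0+1)$. On $\{N^1_{t_0+1}=0\}$, each of
them coincides with an event in $\cE$. The event $\{N^1_{t_0+1}=0\}$ has
probability $\kappa$ and is independent of $\cE$. So, almost surely, at least
one of the conditional probabilities
\[
x_0-x_1,\quad\dots,\quad x_{k-1}-x_k,\quad x_k
\]
is at least $\kappa$. Let $B$ be the event that $N^0$ jumps in every $I_j$.
Then $\PP(B)>0$, and on $B$ we have $x^*_j=1-j/k$ for all $j$. It follows
that $2\max_jd_j\ge\kappa-1/k$ on $B$. By (\ref{loss}), the existence of pure
best replies, and (\ref{order}),
\[
\underline v_p\le v-\gamma\,4^{-k-1}(\kappa-1/k)\,\PP(B)<v\le\overline v_p .
\]
This game has no pure value, and hence no pure saddle point. The proof of
Theorem \ref{pure} is complete.\qed

\section{Proof of Theorem \ref{sym}}
A progressive process agrees $dt\,d\PP$-a.e.\ with an optional one. By
independence, the two also agree at the signal times. We may therefore take
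$L,M,U$ optional.

The map $y\mapsto\val_t(y)$ is nondecreasing and $1$-Lipschitz. So each of
the three terms of $g_t$ is nonincreasing in $y$, and $g_t$ is Lipschitz with
constant $\Lambda=\lambda_0+\lambda_1+\lambda_2$. Apply Lemma \ref{wp} in
$\mathbb F$, with $A_t=\Lambda t$ and $F=\one_{(t_0,T)}g/\Lambda$. It shows
that (\ref{Q}) has a unique solution. On $[T,\infty)$ we have $Q=0$, and all
three terms of $g(Q)$ vanish there.

The increments of the three terms between $0$ and $Q_t$ have the same sign.
Hence each term of $g(Q)$ is $dt\,d\PP$-integrable on $(t_0,\infty)$. Since
$N^0$ is independent of $\cF^0$, we have $Q=\cY[K]$ in the filtration
$\mathbb G^1=\mathbb G^2$, where
\[
dK=dC+\one_{\{t>t_0\}}\Big\{\big[\lambda_1(\tilde L-Q)^+
-\lambda_2(Q-\tilde U)^+\big]dt+(\val(Q)-Q)\,dN^0\Big\}.
\]
For controls $a,b$, let $X=S^1S^2$. On $(t_0,\infty)$,
\[
-dX=X_-\big[(\lambda_1a+\lambda_2b)\,dt+(a+b-ab)\,dN^0\big].
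\]
Subtracting (\ref{ibp}) from (\ref{J}) gives
\begin{align*}
J(a,b)-\E[Q_0]=\E\int_{t_0}^\infty X_-\Big\{
&\lambda_1\big[a(\tilde L-Q)-(\tilde L-Q)^+\big]dt\\
&+\lambda_2\big[(Q-\tilde U)^+-b(Q-\tilde U)\big]dt
+\big[\varphi(a,b;Q)-\val(Q)\big]dN^0\Big\}.
\end{align*}
Choose optimal strategies of the $2\times2$ game as Borel functions of its
entries. The rules in the theorem then define controls $a^*,b^*$. If $b=b^*$,
the second bracket vanishes $dt$-a.e.\ and the other two contribute
nonpositive amounts. If $a=a^*$, the first vanishes $dt$-a.e.\ and the other
two contribute nonnegative amounts. Thus $J(a,b^*)\le\E[Q_0]\le J(a^*,b)$,
and Lemma \ref{red} gives the value and the saddle point.

It remains to discuss purity when $\lambda_0>0$. Where
$\tilde L\le\tilde M\le\tilde U$, the pair
$(\one_{\{y\le\tilde L\}},\one_{\{y\ge\tilde U\}})$ is a saddle point of
$\varphi(\cdot,\cdot\,;y)$, with value $\min\{\tilde U,\max\{y,\tilde L\}\}$.
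Where $\tilde U\le\tilde M\le\tilde L$, the pair $(1,1)$ is a saddle point.
So $a^*$ and $b^*$ can be taken with values in $\{0,1\}$.\qed

\section{Connection with unconstrained Dynkin games}
We close by extending \cite[Proposition 4.1]{LS}, for bounded horizons, to
asymmetric information, with an error bound. In the unconstrained game,
player $i$ may use any stopping time of $\mathbb F^i$ enlarged at time zero
by a private lottery. The two lotteries are independent of each other and of
$\cF^0$. The payoff is (\ref{R}). The existence of the value below is known
from \cite{DMP}, though our argument does not use that result.

For $X=L,U$, put
$\bar X_t=\int_0^t\tilde f_s\,ds+e^{-r(t\wedge T)}X_{t\wedge T}$. Define
\[
w(\delta)=\sup_{|t-s|\le\delta}
\max\{|\bar L_t-\bar L_s|,|\bar U_t-\bar U_s|\},\qquad
m(\mu)=\int_0^\infty\mu e^{-\mu\delta}\,\E[w(\delta)]\,d\delta .
\]

\begin{proposition}
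In the Poisson model, let $t_0=0$ and let $T$ be bounded. Suppose that $L$
and $U$ are continuous, $L\le M\le U$, $L_T\le\xi\le U_T$, and
$\E[\int_0^T|f_t|\,dt+\sup_{t\le T}(|L_t|+|U_t|)]<\infty$. Then the
unconstrained game has a value $v^\infty$, and
\[
-m(\lambda_0+\lambda_2)\le v^\infty-v\le m(\lambda_0+\lambda_1).
\]
Moreover, $m(\mu)\to0$ as $\mu\to\infty$.
\end{proposition}
\begin{proof}
Condition (\ref{int}) holds, and the last assertion follows by dominated
convergence. We have
$\bar L_{\sigma\wedge\tau}\le R(\sigma,\tau)\le\bar U_{\sigma\wedge\tau}$. We
claim that, for $\tau<\tau'<\infty$,
\begin{equation}\label{delay}
R(\sigma,\tau)\le R(\sigma,\tau')+w(\tau'-\tau).
\end{equation}
If $\sigma<\tau$ or $\sigma\wedge\tau\ge T$, the two payoffs agree. If
$\sigma=\tau<T$, then $R(\sigma,\tau')=\bar U_\sigma\ge R(\sigma,\tau)$. If
$\tau<\sigma\wedge T$, then $R(\sigma,\tau)=\bar L_\tau$ and
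$R(\sigma,\tau')\ge\bar L_{\sigma\wedge\tau'}$. This proves (\ref{delay}).

Let $\sigma^*$ be optimal in the constrained game. It is an unconstrained
strategy with lottery $(N^0,N^2,\zeta^2)$. Let $\tau$ be an unconstrained
strategy with lottery $\zeta^1$. As $T$ is bounded, we may take $\tau$
finite. Let $\tau'$ be the first intervention time of player 1 after $\tau$.
It is admissible in the constrained game, and $\tau'-\tau$ is exponential
with rate $\lambda_0+\lambda_1$ and independent of $\cF^0$. By
(\ref{delay}),
\[
\E[R(\sigma^*,\tau)]\le v+m(\lambda_0+\lambda_1).
\]
So the unconstrained upper value is at most $v+m(\lambda_0+\lambda_1)$. By
symmetry, the lower value is at least $v-m(\lambda_0+\lambda_2)$. These two
values do not depend on the rates, so letting the rates tend to infinity
shows that they are equal.
\end{proof}

Taking $\lambda_0=0$ and using Theorem \ref{pure}(i), we see that
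$v^\infty$ is a limit of pure values of games with private clocks.

\end{document}
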